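# Minimax Selection of Spectral Risk Measures for Portfolio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under normal scale-mixture returns, all spectral risk measures lead to the same population portfolio, and Zhou and Yuan (2026) showed how to learn the one with the smallest asymptotic covariance. We determine how far their oracle can be improved when the spectral measure may depend on the sample in an arbitrary way. Consider $T$ i.i.d. returns on $N\to\infty$ assets with $\log N=o(\log T)$, a radial tail exponent $\nu\in(4,\infty]$, and CVaR levels in $[u,1-u]$ with $u\ge 1/T$. Under mild conditions on the efficient frontier, the smallest normalized loss that can be guaranteed in probability, locally uniformly in the parameters, is

$$(1-\kappa)I_*+\kappa V_*,\qquad \kappa=\lim\min\Big\{1,\frac{(1-2/\nu)\log(1/u)}{N}\Big\}.$$

Here $I_*$ is the oracle value and $V_*$ is the bound for all estimators satisfying the sample constraints. We have $V_*<I_*$ for every non-Gaussian mixture. A spectral measure computed from one quadratic program attains the displayed value. When $\kappa=0$, even a selector who knows the true portfolio cannot beat the oracle. The lower bounds hold for all $\nu>2$.

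## 1. Introduction

When several empirical criteria estimate the same parameter, a data-driven choice among them is usually judged against the best fixed criterion. That benchmark is not a lower bound. A rule that inspects the sample can look for a criterion whose error is small in that sample, which need not be the criterion whose error is small on average. The possible gain depends on the set swept out by the empirical minimizers as the criterion varies. This paper computes the gain for portfolio weights estimated by spectral-risk minimization.

Our starting point is Zhou and Yuan (2026). They fix the number of assets $N$ and consider mixtures of conditional values-at-risk (CVaR) with levels in a fixed interval $[u,1-u]$. Under normal scale mixtures, the mixing measure $m$ affects the asymptotic covariance only through a scalar $I(m;c)$. They characterize its minimizer and construct a data-driven measure that performs as well as this oracle. They leave open efficiency among all estimators, a truncation level $u$ that vanishes with the sample size $T$, and growing $N$.

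These three questions are linked by the number $\kappa$ in the abstract. The following results assume $N\to\infty$, $\log N=o(\log T)$, and the tail and frontier conditions of Section 2.

First, we find the best loss available in hindsight. Among all portfolios that minimize some admissible empirical spectral risk, the smallest normalized loss converges to $(1-\kappa)I_*$. Thus the oracle is optimal against every selection rule, at every parameter value, when $\log(1/u)=o(N)$. The proof uses an expansion that is uniform over all spectral measures, including those based on the single worst observation.

Second, we prove that a rule which does not know the true portfolio has local minimax loss at least

$$R_*=(1-\kappa)I_*+\kappa V_* .$$

Informally, selection removes the oracle's inefficiency in $(1-2/\nu)\log(1/u)$ of the $N-2$ free directions.

Third, we construct a rule that attains $R_*$ when $\nu>4$. It needs neither the radial distribution nor sample splitting. For non-Gaussian returns it strictly improves on the oracle whenever $\kappa>0$. Without truncation, it reaches $V_*$ when $N\le(1-2/\nu)\log T$. In fixed dimension, with $u\to0$, the same construction reproduces any root-$T$ consistent estimator that satisfies the sample constraints.

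Several literatures are related. Optimal convex losses and data-driven tuning are studied by Bean et al. (2013), Bellec and Koriyama (2023), Feng et al. (2024), and Dæhlen et al. (2026). These papers concern the best fixed loss or particular tuning schemes, whereas our lower bounds cover all selection rules. Empirical spectral risk is a rank dispersion in the sense of Jaeckel (1972), and our expansion is a uniform relative of the asymptotic linearity used by Jurečková (1971). Searching for a criterion that rationalizes a given portfolio is the idea behind the stochastic dominance test of Post (2003).

The closest probabilistic work asks when the convex hull of a high-dimensional random walk contains a given point. See Eldan (2014), Tikhomirov and Youssef (2017), who use Gordon's escape theorem, Kabluchko et al. (2017), Godland et al. (2021), and Kabluchko (2026). For Gaussian returns without truncation, the point $N\approx\log T$ at which our hindsight loss vanishes corresponds to the absorption threshold for bridges in Kabluchko et al. (2017). Our problem requires the distance to a rescaled hull on both sides of the threshold, for walks with unequal step variances. We obtain it from the Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2014) and the concave majorant of Brownian motion (Groeneboom, 1983).

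Section 2 defines selection rules and the two benchmarks. Section 3 gives the uniform expansion, Section 4 the lower bounds, and Section 5 the optimal rule. Section 6 concludes, and the appendices contain the proofs.

## 2. Selection Rules and Portfolio Estimation

### 2.1 Returns and Spectral-Risk Portfolios

We observe i.i.d. returns

$$r_i=\mu+\lambda_i\Sigma^{1/2}z_i,\qquad i=1,\dots,T,$$

where $z_i\sim\mathsf N(0,I_N)$ is independent of $\lambda_i$, $\Sigma\succ0$, and $\mu,\mathbf 1$ are linearly independent. Put $d=N-2\ge1$. The efficient frontier is the quadratic function

$$s^2(t)=\min\{w^\top\Sigma w:\ w^\top\mathbf 1=1,\ w^\top\mu=t\}.$$

For a target return $\mu_0$, let $w_*$ be the minimizer and put $s_*=s(\mu_0)$. The slope $c_T=s'(\mu_0)$ is the index $c(\mu_0)$ of Zhou and Yuan. The quantities $N,\mu,\Sigma,\mu_0$ and $u$ may depend on $T$.

**Assumption 1.** The law of $\lambda$ is fixed, $\lambda>0$ a.s., $\mathbb E\lambda^2=1$, and $-\log\mathbb P(\lambda>t)/\log t\to\nu\in(2,\infty]$ as $t\to\infty$. We write $\gamma=1-2/\nu$.

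**Assumption 2.** We have $\log N=o(\log T)$ and $c_T\to c\in\mathbb R$, and the leading coefficient of $s^2(\cdot)$ is bounded. Moreover, $k_0=uT$ is a positive integer and $u\to u_\infty\in[0,1/2)$.

**Assumption 3.** We have $N\to\infty$ and $\min\{1,\gamma\log(1/u)/N\}\to\kappa$.

Integrality of $uT$ is only a convenience, since rounding up or down gives the same limits.

Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance. Call $w$ *feasible* if $w^\top\mathbf 1=1$ and $w^\top\hat\mu=\mu_0$. For a probability measure $m$ on $[u,1-u]$, let $\hat\rho_m(w)$ be $\int\mathrm{CVaR}_\alpha\,dm(\alpha)$, evaluated at the empirical law of the losses $-w^\top r_i$. Define

$$\mathcal A_T=\{w:\ w\text{ minimizes }\hat\rho_m\text{ among feasible portfolios, for some such }m\}.$$

A *selection rule* is any estimator with values in $\mathcal A_T$. The selected measure need not converge.

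### 2.2 Loss and Benchmarks

We measure error by normalized excess variance over the true frontier:

$$\mathcal L(w)=\frac Td\cdot\frac{w^\top\Sigma w-s^2(w^\top\mu)}{s_*^2}.$$

For fixed $N$ and $m$, the limit law of Zhou and Yuan gives $\mathcal L\Rightarrow I(m;c)\chi^2_d/d$.

Let $X=\lambda Z$, with $Z$ an independent standard normal variable. Denote its distribution and quantile functions by $F$ and $q$, and put

$$\mathcal U(p)=-\int_0^pq,\qquad \mathcal T(p)=\mathbb E[\lambda^2\mathbf 1\{X\le q(p)\}].$$

For $u>0$, let $\Psi_u$ consist of the nonincreasing functions $\psi$ on $(0,1)$ that are constant on $(0,u)$ and on $(1-u,1)$, with $\int\psi=c$ and $-\int q\psi=1$. Zhou and Yuan show that $I(m;c)=\int\psi^2d\mathcal T$, where $\psi\in\Psi_u$ is the affine normalization of $t\mapsto\int_{[0,1-t]}(1-\alpha)^{-1}dm(\alpha)$. Every element of $\Psi_u$ arises in this way, up to a null set. Their oracle value is therefore

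$$I_u=\inf_{\psi\in\Psi_u}\int\psi^2\,d\mathcal T .$$

Set $I_0=\lim_{u\downarrow0}I_u$. Our two benchmarks are

$$I_*=I_{u_\infty},\qquad V_*=1+c^2\sigma_H^2,\qquad\text{where }\ \sigma_H^2=1/\mathbb E[\lambda^{-2}]\in[0,1].$$

Expanding a square gives, for $\psi\in\Psi_u$,

$$\int\psi^2d\mathcal T-V_*=\mathbb E\Big[\lambda^2\Big(\psi(F(X))-\frac{c\sigma_H^2-X}{\lambda^2}\Big)^2\Big].$$

The conditional law of $\lambda$ given $X$ is equivalent to its marginal law. Unless $\lambda\equiv1$, the ratio above therefore has positive distance from the closed subspace of functions of $X$. Hence $I_*\ge V_*$, strictly for every non-Gaussian mixture.

### 2.3 Canonical Coordinates

Let $E=\operatorname{span}(e_1,e_2)$. Identify $E^\perp$ with $\mathbb R^d$, and write $x_\perp$ for the component of $x$ in it. Choose $A$ with

$$AA^\top=\Sigma,\qquad A^\top w_*=s_*e_1,\qquad A^{-1}\mu,\ A^{-1}\mathbf 1\in E.$$

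Then $y_i=A^{-1}(r_i-\mu)$ is distributed as $\lambda_iz_i$. Write $X_i=\lambda_iZ_i$ for its first coordinate and $\xi_i=(y_i)_\perp$. Bars denote sample means. We label the observations so that $X_1<\dots<X_T$. Given all pairs $(\lambda_i,X_i)$, the vectors $\xi_i/\lambda_i$ are i.i.d. $\mathsf N(0,I_d)$.

Let $b\in E$ satisfy $b^\top A^{-1}\mu=1$ and $b^\top A^{-1}\mathbf 1=0$. Then $b^\top e_1=c_T$, and $\|b\|^2$ is the leading coefficient of $s^2(\cdot)$. In terms of $v=A^\top w/s_*$, the feasible portfolios are

$$v(\theta)=e_1+\theta-b\,\frac{\bar X+\bar\xi^\top\theta}{1+b^\top\bar y},\qquad\theta\in\mathbb R^d, \tag{1}$$

and $\mathcal L(w)=T\|\theta\|^2/d$. When $N\to\infty$, it follows that $T\|w-w_*\|_\Sigma^2/(ds_*^2)=(1+o_p(1))\mathcal L(w)+o_p(1)$. Our results thus also describe the full weight error.

For $1\le k<T$, write $p=p_k=k/T$ and $\check p=\min(p,1-p)$. Define

$$\Gamma(S)=\frac1T\sum_{i\in S}(\bar y-y_i),\qquad D_k(v)=\max_{|S|=k}v^\top\Gamma(S),$$

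and put $\Gamma_k=\Gamma(\{1,\dots,k\})$ and $U_k=D_k(e_1)=e_1^\top\Gamma_k>0$.

The empirical $\mathrm{CVaR}_{1-p}$ of a feasible portfolio is $-\mu_0+s_*D_k(v)/p$. Between grid points, $D_k$ is interpolated linearly. Up to increasing affine transformations, the criteria $\hat\rho_m$ are therefore exactly

$$Q_\pi(\theta)=\sum_k\pi_k\frac{D_k(v(\theta))}{U_k},$$

where $\pi$ ranges over probability vectors on $\{k_0,\dots,T-k_0\}$.

**Remark 2.1.** For $u=1/T$, our lower bounds also cover selection among other convex criteria. Let $\rho$ be a convex, permutation-invariant function of the vector $x$ of portfolio returns, with $\rho(x)>\rho(\bar x\mathbf 1)$ for nonconstant $x$. At a feasible minimizer $x$, some subgradient $g$ has $g^\top x'$ constant over feasible $x'$. Since $x$ is a.s. nonconstant, so is $g$. Symmetry gives $g^\top x=\max_\sigma g^\top\sigma x$, where $\sigma$ ranges over permutations. Hence $x$ minimizes $x'\mapsto\max_\sigma g^\top\sigma x'$, which is an increasing affine transformation of some $Q_\pi$.

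## 3. Uniform Asymptotic Theory

Write $Y\prec Y'$, or $Y=O_\prec(Y')$, if for every $\varepsilon>0$, with probability tending to one, $|Y|\le T^\varepsilon Y'$ simultaneously for all indices involved. For $\psi\in\mathbb R^T$, put

$$\Theta(\psi)=\frac1T\sum_j\psi_j\xi_j,\qquad \|\psi\|_T^2=\frac1T\sum_j\lambda_j^2\psi_j^2,\qquad U(\psi)=\frac1T\sum_j\psi_j(\bar X-X_j).$$

Associate with $\pi$ the score vector

$$\psi_{\pi,j}=c_T+\sum_k\pi_k\frac{\mathbf 1\{j\le k\}-p_k}{U_k}.$$

Let $\mathcal M_T$ be the cone of nonincreasing vectors that are constant on the first $k_0$ coordinates and on the last $k_0$. The score vectors form the polytope

$$K_T=\{\psi\in\mathcal M_T:\ \bar\psi=c_T,\ U(\psi)=1\},$$

with inverse map $\pi_k=(\psi_k-\psi_{k+1})U_k$. Finally, set

$$\Lambda(\pi)=\sum_k\pi_k\check p_k^{-1/2},\qquad \epsilon_T=T^{-1/2-\gamma/21},\qquad \varrho_T=\sqrt{N/T}\,\log^2T .$$

To cover local alternatives, we allow (1) to be replaced by any random affine map

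$$v(\theta)=e_1+\theta+v_0+L\theta,\qquad v_0\in E,\quad L:\mathbb R^d\to E,\quad\|v_0\|+\|L\|\prec T^{-1/2}. \tag{2}$$

Put $\vartheta=-L^\top e_1-c_T\bar\xi$. For (1) itself, $\vartheta=O_\prec(1/T)$.

**Theorem 3.1 (Uniform linearization).** *Under Assumptions 1 and 2, $\Lambda(\pi)\prec\|\psi_\pi\|_T$. With probability tending to one, the following hold for all $\pi$.*

1. *If $\|\theta\|\le\varrho_T$, every $g\in\partial Q_\pi(\theta)$ satisfies $\|g-\{\theta-\vartheta-\Theta(\psi_\pi)\}\|\le\epsilon_T\Lambda(\pi)$.*
2. *If $\|\vartheta+\Theta(\psi_\pi)\|+2\epsilon_T\Lambda(\pi)\le\varrho_T$, every minimizer of $Q_\pi$ is within $\epsilon_T\Lambda(\pi)$ of $\vartheta+\Theta(\psi_\pi)$.*

The theorem reduces the study of $\mathcal A_T$ to that of $\Theta(K_T)$, a Gaussian image of a polytope of monotone sequences.

## 4. Limits of Criterion Selection

### 4.1 Selection in Hindsight

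**Theorem 4.1.** *Under Assumptions 1–3,*

$$\inf_{w\in\mathcal A_T}\mathcal L(w)\xrightarrow{p}(1-\kappa)I_* .$$

When $\kappa=0$, no selection rule improves on the oracle, even at a single parameter sequence. This includes fixed $u$ with $N\to\infty$, and unrestricted levels with $N/\log T\to\infty$.

### 4.2 Selection from the Data

Let $M_T\to\infty$ with $M_T\sqrt{N/T}\to0$. Let $\mathcal B_T$ consist of the parameters $(\mu',\Sigma')$ such that

$$\|\Sigma^{-1/2}(\mu'-\mu)\|+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I_N\|_{\rm op}\le M_T\sqrt{N/T}.$$

The loss is always computed at the parameter generating the data.

**Theorem 4.2 (Local minimax lower bound).** *Under Assumptions 1–3, every sequence of selection rules $\hat w$ satisfies, for every $\varepsilon>0$,*

$$\sup_{(\mu',\Sigma')\in\mathcal B_T}\mathbb P_{\mu',\Sigma'}\big(\mathcal L(\hat w)\ge(1-\kappa)I_*+\kappa V_*-\varepsilon\big)\to1 .$$

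*This holds even if the rule knows $\mathcal B_T$ and $\lambda_1,\dots,\lambda_T$. For arbitrary feasible estimators, the conclusion holds with the bound $V_*-\varepsilon$.*

Both theorems follow from a distance calculation. Define $f_j^*=(c\sigma_H^2-X_j)/\lambda_j^2$. The vector $\Theta(f^*)$ is the first-order error of generalized least squares with known radii.

**Proposition 4.3.** *Suppose Assumptions 1–3 hold. Let $(f,\mathsf r^2)$ be $(0,I_*)$ or $(f^*,I_*-V_*)$, with $\mathsf r\ge0$. For every $\varepsilon>0$, with probability tending to one:*

1. *If $\kappa<1$, every $\psi\in K_T$ satisfies $\sqrt T\|\Theta(\psi-f)\|-\|\psi\|_T\ge\sqrt d\,(\mathsf r\sqrt{1-\kappa}-\varepsilon)$.*
2. *Some $\psi\in K_T$ with $\|\psi\|_T\le\log T$ satisfies $\sqrt T\|\Theta(\psi-f)\|\le\sqrt d\,(\mathsf r\sqrt{1-\kappa}+\varepsilon)$.*

The gain comes from extreme CVaR levels. Changing the scores of a vanishing fraction of observations barely affects the two linear constraints in $K_T$, but it can move $\Theta(\psi)$ at first order. Monotonicity limits each tail to about $\frac\gamma2\log(1/u)$ effective degrees of freedom.

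### 4.3 Gaussian, Laplace and Student Benchmarks

For Gaussian returns, $I_0=V_*=1+c^2$, so the minimax value does not depend on $\kappa$ when $u\to0$. For Laplace returns, $\gamma=1$ and $V_*=1$. The calculations of Zhou and Yuan give an oracle value of about $1.9$ at $c=1/2$, against $2.25$ for sample mean-variance optimization. Selection can therefore nearly halve the oracle loss. For Student $t_6$ returns, $V_*=1+2c^2/3$, and unrestricted selection can reach this value exactly when $\limsup N/\log T\le2/3$.

## 5. Data-Adaptive Minimax Portfolio Estimation

The optimal rule computes an efficient pilot and then finds the criterion under which the pilot is closest to stationary. The pilot is a one-step version of the reweighted estimators of Maronna (1976) and Tyler (1987).

1. Compute $\hat\omega_i=N/\{(r_i-\hat\mu)^\top\hat\Sigma^{-1}(r_i-\hat\mu)+\sqrt N\}$ and
$$\tilde\mu=\frac{\sum_i\hat\omega_ir_i}{\sum_i\hat\omega_i},\qquad\tilde\Sigma=\frac1T\sum_i\hat\omega_i(r_i-\hat\mu)(r_i-\hat\mu)^\top .$$
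Let $\tilde w$ be the feasible portfolio with $\tilde\Sigma\tilde w\in\operatorname{span}(\tilde\mu,\mathbf 1)$.

2. Let $S_k$ index the $k$ lowest returns of $\tilde w$, and put $a_k=\hat\mu-k^{-1}\sum_{i\in S_k}r_i$.

3. Among probability vectors on $\{k_0,\dots,T-k_0\}$ with $\Lambda(\pi)\le3T^{1/50}$, let $\hat\pi$ minimize the distance, in the $\hat\Sigma^{-1}$ norm, from $\sum_k\pi_ka_k/(\tilde w^\top a_k)$ to $\operatorname{span}(\hat\mu,\mathbf 1)$. This is a convex quadratic program.

4. Set $\hat m\propto\sum_k\hat\pi_k(\tilde w^\top a_k)^{-1}\delta_{1-k/T}$. Let $\hat w$ be any feasible minimizer of $\hat\rho_{\hat m}$.

These steps are well defined with probability tending to one.

**Theorem 5.1 (Attainment).** *Under Assumptions 1–3 with $\nu>4$,*

$$\mathcal L(\hat w)\xrightarrow{p}(1-\kappa)I_*+\kappa V_*,\qquad\mathcal L(\tilde w)\xrightarrow{p}V_*,$$

*uniformly over $\mathcal B_T$. Both bounds in Theorem 4.2 are therefore sharp.*

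In fixed dimension, removing the truncation leaves no first-order restriction beyond feasibility.

**Proposition 5.2 (Fixed dimension).** *Fix $N,\mu,\Sigma,\mu_0$. Suppose Assumption 1 holds with $\nu>4$, and let $u=k_0/T\to0$. Apply Steps 2–4 to any feasible pilot with $\tilde w-w_*=O_p(T^{-1/2})$. Then $\hat w-\tilde w=o_p(T^{-1/2})$.*

## 6. Conclusion

For subpolynomially growing dimension and tail exponent above four, data-dependent choice of a spectral risk measure closes exactly the fraction $\kappa$ of the gap between the oracle and the efficiency bound. Learning the best fixed criterion is optimal when $N$ is large relative to $\log(1/u)$. For non-Gaussian returns it is suboptimal whenever $\kappa>0$.

These are first-order results, and the logarithmic scale suggests slow convergence. The rule of Section 5 shows what the spectral class can achieve, but does not improve on its own pilot. We have not proved attainment for $2<\nu\le4$, or treated polynomially growing $N$.

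## Appendix A. Proofs for Section 3

Write $P$ for the law of $y$ and $P_T$ for its empirical law. "With high probability" (w.h.p.) means with probability tending to one. Note that $N\prec1$.

### A.1 Auxiliary Lemmas

For $r>1$ and every index set $S$, Hölder's inequality gives

$$\frac1T\sum_{i\in S}|Y_i|\le(|S|/T)^{1-1/r}(P_T|Y|^r)^{1/r}. \tag{3}$$

Take $Y=\|y\|$ and let $r\uparrow\nu$. Since $\Gamma(S)=-\Gamma(S^c)$, we obtain, for $|S|=k$,

$$\frac1T\sum_{i\in S}\|y_i\|\prec p^{(1+\gamma)/2},\qquad\|\Gamma(S)\|\prec\check p^{(1+\gamma)/2},\qquad|D_k(v)-U_k|\prec\|v-e_1\|\,\check p^{(1+\gamma)/2}. \tag{4}$$

**Lemma A.1.** *Let $\tau_k=T^{-1}\sum_{j\le k}\lambda_j^2$. For every $\varepsilon>0$ there is $C_T=O_p(1)$ such that*

$$C_T^{-1}p^{\gamma+\varepsilon}\le\tau_k\le C_Tp^{\gamma-\varepsilon}\quad\text{for all }k.$$

*The same holds in the reverse order. Moreover, $\check p^{(1+\gamma)/2}\prec U_k$.*

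*Proof.* The upper bound is (3) with $Y=\lambda^2$.

The inequality $F(-t)\ge\Phi(-1)\mathbb P(\lambda\ge t)$ gives $|q(p)|\ge c_\varepsilon p^{-1/\nu+\varepsilon}$ for $p\le1/3$. For $\nu=\infty$ this bound is trivial. The representation of uniform order statistics by exponential partial sums gives $\max_kF(X_k)/p_k=O_p(1)$. Thus, w.h.p. and for all $p\le1/4$, we have $X_k\le q(1/3)<0$ and $|X_k|\ge p^{-1/\nu+\varepsilon}/C_T$. By Cauchy–Schwarz and (3),

$$(pX_k)^2\le\tau_k\cdot\frac1T\sum_{j\le k}Z_j^2\le C_T\tau_kp^{1-\varepsilon}.$$

Renaming $\varepsilon$ gives the lower bound for $p\le1/4$, and monotonicity extends it to all $p$.

Finally, $U_k\ge p(\bar X-X_k)\ge p|X_k|/2$ w.h.p. for $p\le1/4$. Symmetry covers $p\ge3/4$, and concavity of $k\mapsto U_k$ covers the remaining range. ∎

**Lemma A.2.** *Uniformly over closed half-spaces $H,H'$, with $H'=\emptyset$ allowed,*

$$|(P_T-P)H|\prec\sqrt{PH/T}+1/T,$$
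$$\|(P_T-P)[y(\mathbf 1_H-\mathbf 1_{H'})]\|\prec T^{-1/2}\{P(H\triangle H')+1/T\}^{\gamma/2}.$$

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Section 5.1). For a class of VC dimension $\mathsf v$, with probability at least $1-1/T$, all its members $B$ satisfy

$$|(P_T-P)B|\le C\big\{\sqrt{PB\cdot\mathsf v\log T/T}+\mathsf v\log T/T\big\}.$$

Intersections of three half-spaces have $\mathsf v=O(N)$. This gives the first claim.

Fix $2<r<\nu$. Each coordinate satisfies $P(|y_l|>t)\le Ct^{-r}$, and w.h.p. all observed coordinates are at most $T^{1/r}$ in absolute value. Apply the inequality to $\{\pm y_l>t\}\cap(H\setminus H')$ and integrate over $0<t<T^{1/r}$. Do the same with $H,H'$ exchanged. The population contribution from larger $t$ is $O(T^{1/r-1})$. With $s=P(H\triangle H')$, the total is

$$\prec T^{-1/2}\int_0^\infty\sqrt{\min(s,Ct^{-r})}\,dt+T^{1/r-1}\le C'T^{-1/2}(s+1/T)^{1/2-1/r}.$$

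Let $r\uparrow\nu$. ∎

**Lemma A.3.** *Let $\varrho=T^{-1/2+o(1)}$ be deterministic. Uniformly over $\|v-e_1\|\le\varrho$, $1\le k<T$, and sets $S$ attaining $D_k(v)$,*

$$\|\Gamma(S)_\perp-(\Gamma_k)_\perp-U_kv_\perp\|\prec T^{-1/2-\gamma/20}\check p^{\gamma/2},\qquad\|\Gamma(S)-U_ke_1\|\prec T^{-2/5}\check p^{\gamma/2}.$$

*Proof.* By symmetry, assume $p\le1/2$. The set $S$ indexes $k$ smallest values of $v^\top y_i$. We use the Mills bound $\phi(t)\le(1+t_-)\Phi(t)$ for the standard normal density.

*Case 1: $k\le T^{1/5}$.* Put $p'=3T^{-4/5}$ and $q'=q(p')$. With high probability, the $\lfloor T^{1/5}\rfloor+1$ smallest $X_i$ lie below $q'$. The density $F'$ increases on $(-\infty,0)$. Splitting at $|q'/\lambda|=\log T$ and using the Mills bound gives

$$|q'|F'(q')=\mathbb E\big[|q'/\lambda|\,\phi(q'/\lambda)\big]\prec p'.$$

Thus $F'(q')\prec(p')^{1+1/\nu}$. The expected number of pairs below $q'$ at distance at most $T^{1/\nu-1/2+\varepsilon}$ is therefore

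$$\prec T^2(p')^{2+1/\nu}T^{1/\nu-1/2+\varepsilon}\prec T^{-\gamma/10+\varepsilon}.$$

For small $\varepsilon$ there is w.h.p. no such pair. Since $\max_i|v^\top y_i-X_i|\prec T^{1/\nu-1/2}$, we have $S=\{1,\dots,k\}$ for all $v$ and $k$ in question. Both claims follow from (4) and $p^{1/2}\le T^{-2/5}$.

*Case 2: $k>T^{1/5}$.* Put $n=v/\|v\|$ and $H(n,s)=\{y:n^\top y\le q(s)\}$. Spherical symmetry gives

$$PH(n,s)=s,\qquad P[y\mathbf 1_{H(n,s)}]=-\mathcal U(s)n.$$

Let $H=H(n,s)$ with $s=F(\max_{i\in S}n^\top y_i)$, and $H_0=H(e_1,s_0)$ with $s_0=F(X_k)$. Almost surely no hyperplane contains more than $N$ observations. Hence $S$ differs from $\{i:y_i\in H\}$ by at most $N$ indices, whose contribution is $O_\prec(T^{-(1+\gamma)/2})$ by (4). Lemma A.2 gives $|s-p|+|s_0-p|\prec\sqrt{p/T}$.

Outside an event of probability $T^{-2}$, we have $|(n-e_1)^\top z|\le\delta:=2\varrho\sqrt N\log T$. The Mills bound then yields

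$$P\{H_0\setminus H(n,s_0)\}\le\mathbb E\big[\Phi(q(s_0)/\lambda)-\Phi(q(s_0)/\lambda-\delta)\big]+T^{-2}\prec pT^{-1/2}.$$

These two half-spaces have equal probability, and $H(n,s_0)$ and $H$ are nested. It follows that $P(H\triangle H_0)\prec\sqrt{p/T}\le pT^{-1/10}$. Two applications of Lemma A.2 give

$$\Gamma(S)-\Gamma_k=\mathcal U(s)n-\mathcal U(s_0)e_1+O_\prec(T^{-1/2-\gamma/20}p^{\gamma/2}),$$
$$\Gamma(S)=\mathcal U(s)n+O_\prec(T^{-1/2}p^{\gamma/2}).$$

Multiply the second identity by $v^\top$ and use (4). This gives $|\mathcal U(s)-U_k|\prec T^{-1/2}p^{\gamma/2}$, and hence the second claim. It also gives $\mathcal U(s)n_\perp=U_kv_\perp+O_\prec(T^{-1}p^{\gamma/2})$. The first claim now follows from the $E^\perp$ component of the first identity. ∎

### A.2 Proof of Theorem 3.1

If $\psi$ is nonincreasing and $\psi_j>0$, then $\psi_j^2\tau_j\le\|\psi\|_T^2$. For $\psi_j<0$, use the reverse order. Lemma A.1 therefore gives

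$$|\psi_j|\prec\|\psi\|_T\{\min(j,T+1-j)/T\}^{-\gamma/2}.$$

By (4), $\Lambda(\pi)\prec\sum_k(\psi_{\pi,k}-\psi_{\pi,k+1})\check p_k^{\gamma/2}$. Split each half of the index range into dyadic blocks of $\check p_k$. By telescoping, each of these $O(\log T)$ blocks contributes $O_\prec(\|\psi_\pi\|_T)$. This proves the first assertion.

The subgradients of $D_k(v(\theta))$ are convex combinations of $\Gamma(S)_\perp+L^\top\Gamma(S)$ over maximizing sets $S$. For $\|\theta\|\le\varrho_T$, Lemmas A.1 and A.3 give

$$\frac{\Gamma(S)_\perp+L^\top\Gamma(S)}{U_k}=\theta+L^\top e_1+\frac{(\Gamma_k)_\perp}{U_k}+O_\prec(T^{-1/2-\gamma/20}\check p^{-1/2}).$$

Average with weights $\pi_k$ and use $\Theta(\psi_\pi)=c_T\bar\xi-\sum_k\pi_k(\Gamma_k)_\perp/U_k$. This proves part 1.

For part 2, consider the sphere of radius $2\epsilon_T\Lambda(\pi)$ about $\vartheta+\Theta(\psi_\pi)$. By part 1, all subgradients there point strictly outward. Convexity places every minimizer inside the sphere, where part 1 applies with $g=0$. ∎

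## Appendix B. Proofs for Section 4

Let $k_1=\lceil T/d\rceil$ and $J=\{j:k_1<j\le T-k_1\}$. For nonconstant $\psi\in\mathcal M_T$, its *normalization* is $c_T+(\psi-\bar\psi)/U(\psi)\in K_T$.

Suppose $S$ lies within the first and last $\eta T$ indices, where $\eta\le1/4$. Then w.h.p. $|X_j|\ge|q(1/3)|$ on $S$. Cauchy–Schwarz and (3) give

$$\frac1T\sum_{j\in S}|\psi_j|(1+|X_j|)\le C\|\psi\|_T\Big(\frac1T\sum_{j\in S}Z_j^2\Big)^{1/2}\le C'\eta^{1/4}\|\psi\|_T. \tag{5}$$

### B.1 Auxiliary Lemmas

**Lemma B.1.** *Fix $\varepsilon,R>0$. With high probability:*

1. *Some $\psi^\circ\in K_T$, determined by the pairs $(\lambda_j,X_j)$, has $\|\psi^\circ\|_\infty=O_p(1)$ and $\|\psi^\circ\|_T^2\le I_*+\varepsilon$.*
2. *Every $\psi\in K_T$ with $\|\psi\|_T\le R$ satisfies $\|\psi\mathbf 1_J\|_T^2\ge I_*-\varepsilon$.*

*Proof.* The law of $(\lambda,X)$ does not depend on $T$, so we may use one i.i.d. sequence and argue almost surely. Then (5) holds eventually. By the strong law, the measures

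$$T^{-1}\sum_j\lambda_j^2\delta_{j/T},\qquad T^{-1}\sum_j(X_j)_\pm\delta_{j/T}$$

converge weakly to the atomless measures $d\mathcal T$ and $q_\pm(p)\,dp$.

For part 1, choose $\psi\in\Psi_{u'}$ with $\int\psi^2d\mathcal T<I_*+\varepsilon$. Take $u'=u_\infty$ if this is positive, and $u'$ small otherwise. Evaluate $\psi$ at the points $(j-1/2)/T$. Reset the first and last $k_0$ entries to $\psi(0+)$ and $\psi(1-)$, which changes $o(T)$ entries. The normalization of this vector has the required properties.

For part 2, suppose a subsequence of vectors violates the claim, and view them as step functions on $(0,1)$. Monotonicity and the norm bound make them uniformly bounded on compact subintervals. By Helly's theorem, a further subsequence converges pointwise to a nonincreasing $\psi$. Since $J$ eventually covers every compact subinterval, $\int\psi^2d\mathcal T\le I_*-\varepsilon$. By (5), $\int|\psi|(1+|q|)<\infty$, $\int\psi=c$ and $-\int q\psi=1$.

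If $u_\infty>0$, then $\psi\in\Psi_{u_\infty}$, a contradiction. If $u_\infty=0$, freeze $\psi$ outside $[u',1-u']$ and normalize it to lie in $\Psi_{u'}$. Dominated convergence as $u'\downarrow0$ gives $I_0\le\int\psi^2d\mathcal T$, again a contradiction. ∎

Let $\mathbf h\sim\mathsf N(0,I_T)$ be independent of the data, and put $G(\psi)=T^{-1/2}\sum_j\lambda_j\psi_j\mathbf h_j$.

**Lemma B.2.**

1. *If $\kappa<1$, then $G(\psi)\le\sqrt{\kappa d}\,\|\psi\mathbf 1_{J^c}\|_T+o_p(\sqrt d)\|\psi\|_T$ uniformly over $\psi\in\mathcal M_T$.*
2. *If $0<\kappa'<\kappa$, then w.h.p. some $\chi\in\mathcal M_T$, supported on the first and last $o_p(T)$ indices, has $\|\chi\|_T=1$ and $G(\chi)\ge\sqrt{\kappa'd}$.*

*Proof.* Let $W$ be Brownian motion on $[0,\infty)$, $\hat W$ its least concave majorant, and $\ell>0$ the right derivative of $\hat W$. We first verify a classical fact (cf. Groeneboom, 1983). For deterministic $s,s'$ with $s'/s\to\infty$,

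$$\int_s^{s'}\ell^2=\big(\tfrac12+o_p(1)\big)\log(s'/s). \tag{6}$$

The process $e^t\ell(e^t)^2$ is stationary and ergodic, being a factor of the Ornstein–Uhlenbeck process $e^{-t/2}W(e^t)$. It remains to find its mean. Let $t_a$ maximize $W(t)-at$. Scaling gives

$$\mathbb P(\ell(1)>a)=\mathbb P(t_a>1)=\mathbb P(t_1>a^2).$$

Differentiating $\mathbb E\max_t\{W(t)-at\}=1/(2a)$ gives $\mathbb Et_1=1/2$. Hence $\mathbb E\ell(1)^2=1/2$, which proves (6).

Realize $T^{-1/2}\lambda_j\mathbf h_j$ as $W(\tau_j)-W(\tau_{j-1})$. For a nonnegative, nonincreasing step function $\varphi$ of bounded support,

$$\int\varphi\,dW=\int W\,(-d\varphi)\le\int\hat W\,(-d\varphi)=\int\varphi\ell . \tag{7}$$

*Part 1.* Fix $\varepsilon>0$ and put $s=u^{\gamma(1+\varepsilon)}/d$. By Lemma A.1, w.h.p. $s\le\tau_{k_0}$, $d^{-2}\le\tau_{k_1}$ and $\tau_T\le2$.

Let $\varphi$ equal $(\psi_j)_+$ on $[\tau_{j-1},\tau_j)$. It is constant on $[0,s)$. In (7) we may therefore replace $\ell$ by the function $\bar\ell$ that equals $\hat W(s)/s$ on $[0,s)$ and $\ell$ elsewhere. Scaling gives $\hat W(s)^2/s=O_p(1)$. Since $\gamma\log(1/u)=\kappa d+o(d)$, (6) gives

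$$\int_0^2\bar\ell^2=\tfrac12(1+\varepsilon)\kappa d+o_p(d),\qquad\int_{d^{-2}}^2\bar\ell^2=O_p(\log d).$$

Split $\int\varphi\bar\ell$ at $d^{-2}$ and apply Cauchy–Schwarz to each part:

$$G(\psi_+)\le\sqrt{(1+\varepsilon)\kappa d/2}\,\|\psi_+\mathbf 1_{J^c}\|_T+o_p(\sqrt d)\|\psi\|_T.$$

Reversing the order and the sign of $\mathbf h$ gives the corresponding bound for $G(-\psi_-)$. Add the two bounds, use that $\psi_+$ and $\psi_-$ have disjoint supports, and let $\varepsilon\downarrow0$.

*Part 2.* Here $u\to0$. Fix a small $\eta>0$, and put

$$s=u^{\gamma(1-\eta)},\qquad s'=u^{\gamma\eta},\qquad\varphi(t)=\ell(t\vee s)\mathbf 1\{t<s'\}.$$

Apart from its jump at $s'$, the function $\varphi$ decreases only where $W=\hat W$. By scaling, the boundary terms at $s$ and $s'$ are $O_p(1)$. Thus both $\int\varphi\,dW$ and $\int\varphi^2$ equal

$$\int_s^{s'}\ell^2+O_p(1)=\big(\tfrac12+o_p(1)\big)(1-2\eta)\gamma\log(1/u).$$

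Let $\chi_j^+$ be the average of $\varphi$ over $[\tau_{j-1},\tau_j]$. By Lemma A.1, $\tau_{k_0}\le s$ w.h.p. and $\chi^+$ vanishes after $o_p(T)$ indices. Hence $\chi^+\in\mathcal M_T$. Jensen's inequality gives $\|\chi^+\|_T^2\le\int\varphi^2$.

We have $G(\chi^+)=\int\bar W\,(-d\varphi)$, where $\bar W$ interpolates $W$ linearly at the points $\tau_j$. The mesh is $\max_j\lambda_j^2/T\prec T^{-\gamma}$. Hölder continuity of $W$ and $u\ge1/T$ give

$$\Big|G(\chi^+)-\int\varphi\,dW\Big|\le\ell(s)\sup_{[0,\tau_T]}|W-\bar W|\prec s^{-1/2}T^{-\gamma/2}\le T^{-\gamma\eta/2}.$$

Construct $\chi^-$ in the same way from the reverse order and $-\mathbf h$. The two supports are disjoint w.h.p. The unit vector $\chi$ in the direction of $\chi^+-\chi^-$ then satisfies

$$G(\chi)\ge(1-o_p(1))\sqrt{(1-2\eta)\gamma\log(1/u)}.$$

Choose $\eta$ with $(1-2\eta)\kappa>\kappa'$. ∎

### B.2 Proof of Proposition 4.3

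We use the following form of the Gaussian min-max theorem (Thrampoulidis et al., 2014, Theorem II.1 and inequality (21)). Let $\mathbf Z\in\mathbb R^{T\times d}$, $\mathbf g\in\mathbb R^d$ and $\mathbf h\in\mathbb R^T$ have independent standard normal entries. For a compact set $C$ and a continuous function $\varphi$, put

$$\mathrm{PO}=\min_{a\in C}\{\|\mathbf Z^\top a\|+\varphi(a)\},\qquad\mathrm{AO}=\min_{a\in C}\{(\|\mathbf g\|\|a\|-\mathbf h^\top a)_++\varphi(a)\}.$$

Then $\mathbb P(\mathrm{PO}<t)\le2\mathbb P(\mathrm{AO}\le t)$. If $C$ is convex and $\varphi=0$, also $\mathbb P(\mathrm{PO}>t)\le2\mathbb P(\mathrm{AO}\ge t)$.

Apply this conditionally on the pairs $(\lambda_j,X_j)$, with $a_j=T^{-1/2}\lambda_j(\psi_j-f_j)$. It suffices to prove both claims with $\sqrt T\|\Theta(\psi-f)\|$ replaced by

$$\Xi(\psi)=\big(\|\mathbf g\|\,\|\psi-f\|_T-G(\psi-f)\big)_+ .$$

Here $\|\mathbf g\|=\sqrt d\,(1+o_p(1))$ and $G(f)=O_p(1)$. Since $\lambda_jf_j^*=c\sigma_H^2/\lambda_j-Z_j$, we have, for all $\psi\in K_T$,

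$$\|f^*\|_T^2\xrightarrow{p}V_*,\qquad\langle\psi,f^*\rangle_T=cc_T\sigma_H^2+1-c_T\bar X\xrightarrow{p}V_*. \tag{8}$$

Uniform integrability also gives $\|f\mathbf 1_S\|_T=o_p(1)$ whenever $|S|=o_p(T)$.

*Part 1.* By Lemma B.2, uniformly on $K_T$,

$$\frac{\Xi(\psi)-\|\psi\|_T}{\sqrt d}\ge\|\psi-f\|_T-\sqrt\kappa\,\|(\psi-f)\mathbf 1_{J^c}\|_T-o_p(1)(1+\|\psi\|_T).$$

Since $\kappa<1$, there is a fixed $R$ such that w.h.p. the right side exceeds $\mathsf r$ whenever $\|\psi\|_T>R$. For $\|\psi\|_T\le R$, (8) and Lemma B.1 give

$$\|(\psi-f)\mathbf 1_J\|_T^2=\|\psi\mathbf 1_J\|_T^2-\|f\|_T^2+o_p(1)\ge\mathsf r^2-o_p(1).$$

The claim follows from $\sqrt{x^2+y^2}-\sqrt\kappa\,y\ge\sqrt{1-\kappa}\,x$.

*Part 2.* Take $\psi^\circ$ from Lemma B.1. By (8), $\|\psi^\circ-f\|_T^2\le\mathsf r^2+\varepsilon+o_p(1)$, and $G(\psi^\circ)=O_p(1)$. This settles the case $\kappa=0$.

Otherwise, take $\chi$ from Lemma B.2 and fix $t>0$. Let $\psi$ be the normalization of $\psi^\circ+t\chi$. By (5), $\bar\chi$ and $U(\chi)$ are $o_p(1)$, so

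$$\psi=(1+o_p(1))(\psi^\circ+t\chi)+o_p(1)\mathbf 1.$$

In particular, $\|\psi\|_T=O_p(1)$. The small support of $\chi$ also gives $\langle\chi,\psi^\circ-f\rangle_T=o_p(1)$. Consequently,

$$\Xi(\psi)/\sqrt d\le\sqrt{\mathsf r^2+\varepsilon+t^2}-t\sqrt{\kappa'}+o_p(1).$$

At $t^2=(\mathsf r^2+\varepsilon)\kappa'/(1-\kappa')$, the deterministic part equals $\sqrt{(\mathsf r^2+\varepsilon)(1-\kappa')}$. Let $\varepsilon\downarrow0$ and $\kappa'\uparrow\kappa$. ∎

### B.3 Proof of Theorem 4.1

We prove a more general statement. For any map (2), let $\mathcal S_T$ be the set of all minimizers of all the criteria $Q_\pi$. For either pair $(f,\mathsf r)$ in Proposition 4.3,

$$\sqrt{T/d}\ \operatorname{dist}\big(\vartheta+\Theta(f),\,\mathcal S_T\big)\xrightarrow{p}\mathsf r\sqrt{1-\kappa},\qquad\text{provided }\|\vartheta\|=o_p(\varrho_T). \tag{9}$$

The lower bound is trivial if $\kappa=1$, so suppose $\kappa<1$. Since $\|\Theta(f)\|=O_p(\sqrt{d/T})$, minimizers with $\|\theta\|>\varrho_T$ have diverging normalized distance. For the others, Theorem 3.1 gives w.h.p.

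$$\|\theta-\vartheta-\Theta(\psi_\pi)\|\le\epsilon_T\Lambda(\pi)\le T^{-1/2}\|\psi_\pi\|_T.$$

Now apply Proposition 4.3(1).

For the upper bound, take $\psi_\pi$ from Proposition 4.3(2). It has $\Lambda(\pi)\prec1$ and $\|\Theta(\psi_\pi)\|=O_p(\sqrt{d/T})$, so Theorem 3.1(2) applies. This proves (9). The theorem is the case of the map (1) with $f=0$. ∎

### B.4 Proof of Theorem 4.2

**A regression submodel.** Keep the coordinates of the center $(\mu,\Sigma)$. Let $M=\min(\sqrt{M_T},\log T)$, and draw $\beta_0,\beta_1$ independently from $\mathsf N(0,M^2I_d/T)$. Put

$$\mu'=\mu+A\beta_0,\qquad A'=A(I+\beta_1e_1^\top),\qquad\Sigma'=A'A'^\top.$$

This parameter belongs to $\mathcal B_T$ w.h.p. It thus suffices to prove the bound under the joint law of the parameter and the data.

With $r_i=\mu'+A'y_i$, we have $A^{-1}(r_i-\mu)=y_i+\beta_0+\beta_1X_i$. The data therefore consist of the first two coordinates of $y_i$ and

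$$\xi_i'=\beta_0+\beta_1X_i+\xi_i .$$

The feasible vectors $v=A^\top w/s_*$ are given by (1) with $\bar\xi'$ in place of $\bar\xi$. Their centered returns are $s_*v'^\top(y_i-\bar y)$, where $v'=v+e_1\beta_1^\top\theta$. The map $\theta\mapsto v'$ has the form (2), with

$$\vartheta=\vartheta_0+O_\prec(1/T),\qquad\vartheta_0=c_T\beta_0-\beta_1=o_p(\varrho_T).$$

**The loss.** Put $B=\beta_0b^\top-\beta_1e_1^\top$. The span of $A'^{-1}\mu'$ and $A'^{-1}\mathbf 1$ is $E'=\{x+Bx:x\in E\}$. The excess variance of $w$ is $s_*^2\operatorname{dist}^2(v',E')$. The portfolio $w_*$ still has mean $\mu_0$ and variance $s_*^2$, so the frontier variance at $\mu_0$ is at most $s_*^2$.

Write $v'=x+\theta$ with $x\in E$. Then

$$\operatorname{dist}(v',E')\ge\frac{\|\theta-Bx\|}{1+\|B\|},\qquad Bx=\vartheta_0+O_\prec\Big(\frac{1+\|\theta\|}T\Big).$$

Thus any feasible estimator, with coordinate $\hat\theta$, satisfies

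$$\sqrt{\mathcal L(\hat w)}\ge(1-o_p(1))\sqrt{T/d}\,\|\hat\theta-\vartheta_0\|-o_p(1). \tag{10}$$

**The posterior.** Given the radii, the model is a Gaussian linear regression with a Gaussian prior. Put $x_i=(1,X_i)^\top$ and

$$\Omega=\frac1T\sum_i\frac{x_ix_i^\top}{\lambda_i^2}+M^{-2}I_2,\qquad(t_0,t_1)^\top=\Omega^{-1}(c_T,-1)^\top.$$

The posterior law of $\vartheta_0$ is normal, with covariance $(c_Tt_0-t_1)I_d/T$ and mean

$$\vartheta_1=\vartheta_0+\Theta(f')-M^{-2}(t_0\beta_0+t_1\beta_1),\qquad f_j'=(t_0+t_1X_j)/\lambda_j^2 .$$

In probability, $\Omega_{11}\to\mathbb E\lambda^{-2}\in[1,\infty]$ and $\Omega_{22}\to1$. Also $\Omega_{12}=O_p(\sqrt{\Omega_{11}/T})$. Inverting $\Omega$ gives $t_1\to-1$ and $(t_0-c\sigma_H^2)^2\Omega_{11}\to0$, whether or not $\mathbb E\lambda^{-2}$ is finite. Hence $\|f'-f^*\|_T=o_p(1)$, and

$$\vartheta_1-\vartheta_0=\Theta(f^*)+o_p(\sqrt{d/T}),\qquad\frac Td\|\vartheta_1-\vartheta_0\|^2\xrightarrow{p}V_*.$$

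Let $\mathsf D=\sqrt{T/d}\,\|\hat\theta-\vartheta_1\|$. Given the data and the radii, $\hat\theta-\vartheta_1$ is fixed, while $\vartheta_1-\vartheta_0$ is a centered isotropic normal vector. Their inner product is therefore $\|\hat\theta-\vartheta_1\|\,O_p(T^{-1/2})$. It follows that

$$\frac Td\|\hat\theta-\vartheta_0\|^2=\mathsf D^2+V_*+o_p(1)(1+\mathsf D).$$

Together with (10), this gives the bound $V_*$ for every feasible estimator. For a selection rule, (9) with $f=f^*$ gives $\mathsf D^2\ge(1-\kappa)(I_*-V_*)-o_p(1)$, which completes the proof. ∎

## Appendix C. Proofs for Section 5

Throughout this appendix $\nu>4$. The matrix $B=A^{-1}\hat\Sigma A^{-\top}-I$ then satisfies $\|B\|\prec T^{-1/2}$ and $\|Be_1\|=O_p(\sqrt{N/T})$. Let $\tilde\theta$ and $\hat\theta$ be the coordinates of $\tilde w$ and $\hat w$ in (1).

### C.1 Auxiliary Lemmas

**Lemma C.1.** *Under Assumptions 1–3, the pilot in Step 1 satisfies $\tilde\theta=\Theta(f^*)+o_p(\sqrt{d/T})$.*

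*Proof.* Put $\omega=N/(\|y\|^2+\sqrt N)$. Then $\omega\|y\|^2\le N$, and Jensen's inequality gives $\mathbb E\omega\ge1/2$. Also $\varsigma:=\mathbb E[\omega\|y\|^2]/N\to1$. Write $\tilde y=A^{-1}(\tilde\mu-\mu)$ and $\tilde S=A^{-1}\tilde\Sigma A^{-\top}$.

Regard $\hat\omega$, $\hat\omega(y-\bar y)$ and $\hat\omega(y-\bar y)(y-\bar y)^\top$ as functions of $(\bar y,B)$. For $\|B\|\le1/2$, these functions and their first two derivatives are bounded by a polynomial in $N$, uniformly in $y$. The linear term of $\hat\omega$ is $N^{-1}\omega^2(2y^\top\bar y+y^\top By)$. Taylor's theorem, Chebyshev's inequality and spherical symmetry give

$$\tilde y=\frac{P_T[\omega y]}{\mathbb E\omega}+\frac{2\,\mathbb E[\omega^2\|y\|^2]}{N^2\,\mathbb E\omega}\,\bar y+O_\prec(1/T),$$
$$\tilde S=P_T[\omega yy^\top]+\frac{\mathbb E[\omega^2\|y\|^4]}{N^2(N+2)}\{2B+(\operatorname{tr}B)I\}+O_\prec(1/T).$$

The scalar coefficients of both middle terms are $O(1/N)$. Moreover, $\|\tilde y\|+\|\tilde S-\varsigma I\|\prec T^{-1/2}$.

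The condition defining the pilot is

$$(\tilde Sv)_\perp=\tilde y_\perp\frac{b^\top\tilde Sv}{1+b^\top\tilde y},\qquad v=v(\theta).$$

This is a linear system in $\theta$ with matrix $\varsigma I+O_\prec(T^{-1/2})$. Its solution is

$$\tilde\theta=c_T\tilde y_\perp-\frac{(\tilde Se_1)_\perp}{\varsigma}+O_\prec(1/T)=P_T\Big[\Big(\frac{c_T\omega}{\mathbb E\omega}-\frac{\omega X}{\varsigma}\Big)\xi\Big]+o_p(\sqrt{d/T}).$$

The summands are centered, and $\|\xi\|^2\le N\lambda^2R_N$ with $R_N=\|z\|^2/N$. It therefore suffices to show

$$\mathbb E[(\omega\lambda^2-1)^2Z^2R_N]\to0,\qquad\mathbb E\Big[\Big(\frac{\omega}{\mathbb E\omega}-\frac{\sigma_H^2}{\lambda^2}\Big)^2\lambda^2R_N\Big]\to0 .$$

We have $0\le\omega\lambda^2\le1/R_N$, and $\omega\lambda^2\to1$ in probability for each fixed $\lambda$. Hence $\mathbb E[(\omega\lambda^2-1)^2(1+Z^2)(1+R_N)\mid\lambda]$ is uniformly bounded for large $N$ and tends to zero. Dominated convergence gives the first limit. If $\mathbb E\lambda^{-2}<\infty$, it also gives $\mathbb E\omega\to\mathbb E\lambda^{-2}$ and the second limit. Otherwise $\sigma_H^2=0$, and the second expectation is at most $1/\mathbb E\omega$, which tends to zero by Fatou's lemma. ∎

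**Lemma C.2.** *Under Assumptions 1 and 2, apply Steps 2–4 to a feasible pilot with $\|\tilde\theta\|=O_p(\sqrt{d/T})$. Then $\hat\theta=\Theta(\hat\psi)+o_p(T^{-1/2})$ for some $\hat\psi\in K_T$ satisfying*

$$\|\Theta(\hat\psi)-\tilde\theta\|\le(1+o_p(1))\min_{\Lambda(\pi)\le T^{1/50}}\|\Theta(\psi_\pi)-\tilde\theta\|+o_p(T^{-1/2}).$$

*Proof.* Put $\tilde v=v(\tilde\theta)$. Then $a_k=A\Gamma(S_k)/p_k$ and $\tilde w^\top a_k=s_*D_k(\tilde v)/p_k$. Step 4 therefore turns $\pi$ into the criterion $Q_{\pi'}$, where $\pi'_k\propto\pi_kU_k/D_k(\tilde v)$.

By (4) and Lemma A.1, the ratios $U_k/D_k(\tilde v)$ are uniformly $1+o_p(1)$. So w.h.p. every $\pi$ allowed in Step 3 has $\Lambda(\pi')\le4T^{1/50}$. Conversely, every $\pi'$ with $\Lambda(\pi')\le T^{1/50}$ comes from an allowed $\pi$.

The $\hat\Sigma^{-1}$ distance from a vector $a$ to $\operatorname{span}(\hat\mu,\mathbf 1)$ equals

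$$\max\{a^\top h:\ h^\top\hat\Sigma h\le1,\ \hat\mu^\top h=\mathbf 1^\top h=0\}.$$

The linear constraints say that $A^\top h=\theta+L\theta$ for some $\theta$, and then $h^\top\hat\Sigma h=(1+o_p(1))\|\theta\|^2$. The objective in Step 3 is thus, uniformly in $\pi$,

$$\frac{1+o_p(1)}{s_*}\Big\|\sum_k\pi_k'\frac{\Gamma(S_k)_\perp+L^\top\Gamma(S_k)}{U_k}\Big\|.$$

The sum is a subgradient of $Q_{\pi'}$ at $\tilde\theta$. Since $\gamma>1/2$, we have $\epsilon_TT^{1/50}=o(T^{-1/2})$. By Theorem 3.1(1), the sum equals $\tilde\theta-\Theta(\psi_{\pi'})+o_p(T^{-1/2})$, uniformly over allowed $\pi$. This proves the inequality with $\hat\psi=\psi_{\hat\pi'}$.

The minimum is $O_p(\sqrt{d/T})$, as the point mass at $\lfloor T/2\rfloor$ shows. Theorem 3.1(2) therefore applies and gives the expansion of $\hat\theta$. ∎

### C.2 Proof of Theorem 5.1

Lemma C.1 and (8) give $\mathcal L(\tilde w)\to V_*$ in probability.

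The inner product in (8) does not depend on $\psi\in K_T$. There is thus a scalar multiple $f^\circ=(1+o_p(1))f^*$, determined by the pairs $(\lambda_j,X_j)$, such that $\langle\psi-f^\circ,f^\circ\rangle_T=0$ on $K_T$. Put $\zeta=\Theta(f^\circ)$, and let $\Delta$ be the point of smallest norm in the convex set $\Theta(K_T)-\zeta$.

Given the pairs, Gaussian orthogonality makes this set independent of $\zeta$. Hence $\zeta^\top\Delta=\|\Delta\|O_p(T^{-1/2})$. By (8) and Proposition 4.3,

$$\frac Td\|\zeta\|^2\xrightarrow{p}V_*,\qquad\frac Td\|\Delta\|^2\xrightarrow{p}(1-\kappa)(I_*-V_*).$$

The vector in Proposition 4.3(2) has $\Lambda(\pi)\prec1$, so it competes in the minimum in Lemma C.2. Together with Lemma C.1, this gives $\|\Theta(\hat\psi)-\zeta\|^2\le\|\Delta\|^2+o_p(d/T)$. The projection inequality then yields

$$\|\Theta(\hat\psi)-\zeta-\Delta\|^2\le\|\Theta(\hat\psi)-\zeta\|^2-\|\Delta\|^2=o_p(d/T).$$

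Thus $\hat\theta=\zeta+\Delta+o_p(\sqrt{d/T})$, and $\mathcal L(\hat w)\to V_*+(1-\kappa)(I_*-V_*)$ in probability.

For uniformity, it suffices to check that every sequence in $\mathcal B_T$ satisfies Assumption 2 with the same $c$. In the coordinates of the center, the mean changes by a vector $a=o(1)$ and the covariance becomes $I+o(1)$. The new versions of $e_1$ and $b$ minimize the new quadratic form over

$$\Big\{e_1+\theta-b\,\frac{a^\top(e_1+\theta)}{1+a^\top b}:\theta\in\mathbb R^d\Big\}\quad\text{and}\quad\Big\{\theta+b\,\frac{1-a^\top\theta}{1+a^\top b}:\theta\in\mathbb R^d\Big\},$$

respectively. They are therefore $e_1+o(1)$ and $b+o(1)$. The slope and leading coefficient of the frontier change by $o(1)$, as required. ∎

### C.3 Proof of Proposition 5.2

By Lemma C.2, it suffices to show that the convex set

$$\{\sqrt T\,\Theta(\psi_\pi):\ \Lambda(\pi)\le T^{1/50}\}$$

contains any fixed ball w.h.p. Take finitely many fixed levels $p\in(0,1)$. The point masses at $\lfloor pT\rfloor$ are eventually allowed. The corresponding vectors are conditionally Gaussian and converge jointly in law to

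$$h(p)=c\,\mathbf W(1)+\frac{\mathbf W(\mathcal T(p))-p\,\mathbf W(1)}{\mathcal U(p)},$$

where $\mathbf W$ is Brownian motion in $\mathbb R^d$.

As $p\downarrow0$, the ratio $p/\mathcal U(p)$ is bounded. Cauchy–Schwarz gives

$$\mathcal U(p)^2\le\mathcal T(p)\,\mathbb E[Z^2\mathbf 1\{X\le q(p)\}]=o(\mathcal T(p)).$$

By ergodicity of the Ornstein–Uhlenbeck process, almost surely every point of $\mathbb R^d$ is a cluster point of $\mathbf W(t)/\sqrt t$ as $t\downarrow0$. The convex hull of $\{h(p):p\in(0,1)\cap\mathbb Q\}$ is therefore $\mathbb R^d$.

Given a closed ball, we can thus choose finitely many levels whose hull contains it in its interior with probability arbitrarily close to one. This is an open condition on the finitely many vectors, so weak convergence completes the proof. ∎
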